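# Sharp Thresholds for Predicting Combinations of Soft Interventions under Arbitrary Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

A main purpose of causal disentanglement is to predict combinations of interventions that were never performed. Known guarantees for this task restrict either the measurement map or the form of the response. We study it with neither restriction. The latent graph, mechanisms and targets are unknown, the measurement may be noisy and non-injective, and only a bound on the strength of each intervention is given. We show that every intervention has a cost between zero and one, and that the total cost of a combination is a sharp threshold for the order of the experiments needed to predict it. Above the threshold, one linear formula predicts the full distribution in every model. Below it, two models can agree on all experiments and make almost mutually singular predictions. We compute the cost in closed form for interventions with bounded density ratios. For weak interventions the cost is the Kullback–Leibler divergence, so each additional order of experiment buys one nat of extrapolation. A single hidden Gaussian confounder already forces this threshold.

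## 1 Introduction

Perturbation screens can measure the response of cells to single genes and to small sets of genes [Norman et al., 2019]. Larger sets are too numerous to screen and are harder to deliver to a cell. Their effects have to be inferred from experiments of lower order.

Latent causal models give a reason to expect that this is possible. Each perturbation changes the mechanism of one latent variable, and a combination makes all of its members' changes at once. Zhang et al. [2023] proved that single-node soft interventions then determine all combinations with distinct targets. Their theorem assumes faithfulness and a noiseless, injective polynomial mixing function. They left noisy measurements open, noted the difficulty posed by latent confounding, and asked for identifiability criteria tailored to a specific task.

Injectivity is a strong requirement here. A transcriptomic assay does not record proteins or chromatin, and it captures only part of the RNA. Once information is lost, exact prediction fails in general. The relevant question is then *how many interventions must be applied together in the training experiments before a larger combination is essentially determined.*

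In this work, we answer this question for arbitrary latent causal models and arbitrary measurement channels. We attach to each intervention a cost $\kappa\in[0,1]$ that depends only on a bound on its strength. We prove that experiments of order $d$ determine a large combination, up to vanishing error, if its total cost is below $d$. If the total cost is above $d$, they leave it maximally ambiguous (Theorem 1). The cost is explicit in the following cases (Theorems 2 and 3).

| Intervention | Cost $\kappa$ |
|---|---|
| Changes the conditional density by a factor of at most $\Gamma\le 3$ | $2\left(\frac{\Gamma-1}{\Gamma+1}\right)^2$ |
| The same, with $\Gamma\ge3$ | $\frac{\Gamma-2}{\Gamma-1}$ |
| Arbitrary, but takes effect with probability $\eta$ | $\eta$ |
| Weak, such as a small Gaussian shift | asymptotically its KL divergence |

For Gaussian shifts, the hard instances need to hide only one scalar variable (Theorem 4). The required order therefore jumps from one to its worst-case value as soon as the mixing drops a single coordinate.

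### 1.1 Related Work

**Causal Disentanglement.** The closest result is Theorem 3 of Zhang et al. [2023]. Varıcı et al. [2025] extrapolate under diffeomorphic mixing without recovering the latent variables. Von Kügelgen et al. [2025] treat additive shifts of Gaussian latent variables behind an invertible decoder, and note that additive measurement noise can be reduced to that case. We allow channels that cannot be inverted, even at the level of distributions.

**Combinatorial Interventions.** Bravo-Hermsdorff et al. [2023] identify unseen regimes from a known factorization of the observed density. With hidden confounders, joint effects can be identified from single interventions under additivity assumptions [Saengkyongam and Silva, 2020, Kekić et al., 2025]. Other works assume sparse or bounded-order interactions [Agarwal et al., 2023, Shyamal et al., 2025]. We impose no such structure and derive the effective order of interaction from the strength of the interventions. To our knowledge, no threshold of this kind was known.

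**Mathematical Tools.** Lemma 1 combines the simulation argument behind composition theorems in differential privacy [Kairouz et al., 2015, Dong et al., 2022] with the duality of optimal recovery [Micchelli and Rivlin, 1977]. Recovering high-order quantities from low-order ones is the subject of approximate inclusion–exclusion [Linial and Nisan, 1990]. Bounded analytic functions play a related role in population recovery [Polyanskiy et al., 2017]. Our Lemma 6 is modeled on the duality for extremal analytic discs [Lempert, 1981] and for interpolation of families of norms [Coifman et al., 1982]. The upper bound in Theorem 2 uses the squaring device of Selberg [1947], in a form suggested by the complex geodesics of the $\ell^1$ ball [Dineen and Timoney, 1992].

## 2 Problem Setup

The latent variables $U=(U_1,\dots,U_p)$ factorize according to a directed acyclic graph $\mathcal G$. The observation $X$ is drawn from a Markov kernel $f$:

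$$
U\sim\prod_{i=1}^p\mathbb P(U_i\mid U_{\mathrm{pa}(i)}),\qquad X\sim f(\cdot\mid U).
$$

All variables take values in standard Borel spaces. An intervention $I$ with target $i$ replaces $\mathbb P(U_i\mid U_{\mathrm{pa}(i)})$ by $\mathbb P^I(U_i\mid U_{\mathrm{pa}(i)})$ and changes nothing else.

We consider interventions $I_1,\dots,I_K$ with distinct targets, which need not cover all nodes. For $T\subseteq[K]$, let $\mathbb P_X^T$ be the law of $X$ when the interventions in $T$ are applied together. The *data of order $d$* are the laws $\mathbb P_X^T$ with $|T|\le d$. The goal is to predict $\mathbb P_X^S$ for a set $S$ of size $m$. The dimension $p$, the graph, the mechanisms, the targets and $f$ are all unknown.

We describe the strength of an intervention by comparing it with a pair of reference distributions.

**Definition 1 (Envelope).** A pair $(P,Q)$ of probability measures on a standard Borel space $\Omega$ is an *envelope* of an intervention $I$ with target $i$ if there is a Markov kernel $\nu$ such that, for every parent value $u$, the mechanisms of $U_i$ satisfy

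$$
\mathbb P(\cdot\mid u)=\int\nu(\cdot\mid u,z)\,P(dz),\qquad \mathbb P^I(\cdot\mid u)=\int\nu(\cdot\mid u,z)\,Q(dz).
$$

In other words, $I$ can be simulated by changing the law of one exogenous variable from $P$ to $Q$.

**Example 1.**

(a) Suppose that $U_i$ is conditionally Gaussian and that $I$ shifts it by $\delta$ conditional standard deviations. Then $(\mathcal N(0,1),\mathcal N(\delta,1))$ is an envelope.

(b) Suppose that $\mathbb P^I=(1-\eta)\mathbb P+\eta\,\mathbb P'$ for an arbitrary mechanism $\mathbb P'$, as for a knockout with efficiency $\eta$. Then $(\mathrm{Ber}(0),\mathrm{Ber}(\eta))$ is an envelope. The case $\eta=1$ covers every intervention.

(c) Suppose that $r_-\le d\mathbb P^I(\cdot\mid u)/d\mathbb P(\cdot\mid u)\le r_+$, where $0\le r_-<1<r_+$. Put $a=(1-r_-)/(r_+-r_-)$. Then $(\mathrm{Ber}(a),\mathrm{Ber}(r_+a))$ is an envelope, with

$$
\nu(\cdot\mid u,1)=\frac{\mathbb P^I-r_-\mathbb P}{1-r_-},\qquad \nu(\cdot\mid u,0)=\frac{r_+\mathbb P-\mathbb P^I}{r_+-1}.
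$$

**Assumption 1.** Each $I_k$ has a given envelope $(P_k,Q_k)$.

From now on, a *model* is any data-generating process of the above form that satisfies Assumption 1. We write $\|\cdot\|$ for the total variation norm of a complex measure. Probability measures have norm one, and $\mathrm{TV}(P,Q)=\frac12\|P-Q\|$.

## 3 Equivalence Class for Extrapolation

In this generality the latent variables and their graph cannot be identified. For prediction, we only need the models that fit the data to agree about $S$.

**Definition 2 (Ambiguity).** Two models are *$d$-equivalent* if they have the same data of order $d$. The *ambiguity* $\Delta_d(S)$ is the supremum of $\mathrm{TV}(\mathbb P_X^S,\hat{\mathbb P}_X^S)$ over all pairs of $d$-equivalent models.

The ambiguity can be computed from the envelopes alone. For $T\subseteq S$, define

$$
R^T=\bigotimes_{k\in T}Q_k\otimes\bigotimes_{k\in S\setminus T}P_k,\qquad \mathcal L_d=\mathrm{span}\{R^T:T\subseteq S,\ |T|\le d\}.
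$$

Call a measurable function $g$ a *witness* if $|g|\le1$ and $\int g\,dR^T=0$ whenever $|T|\le d$.

**Lemma 1.** *We have*

$$
\Delta_d(S)=\min_{\Pi\in\mathcal L_d}\|R^S-\Pi\|=\max_{g\text{ witness}}\Big|\int g\,dR^S\Big|. \tag{1}
$$

*Moreover, if $\Pi=\sum_T\beta_TR^T$, then every model satisfies $\|\mathbb P_X^S-\sum_T\beta_T\mathbb P_X^T\|\le\|R^S-\Pi\|$.*

By the triangle inequality, every predictor has worst-case error at least $\Delta_d(S)$ in the norm $\|\cdot\|$. Hence $\Delta_d(S)$ is the exact minimax error, and a linear predictor attains it.

**Example 2.** Take tensor products of the optimal residuals and witnesses for single interventions. This gives

$$
\Delta_{m-1}(S)=\prod_{k\in S}\min_{c\in\mathbb R}\|Q_k-cP_k\|.
$$

So if $P_k\ne Q_k$ for all $k$, exact identification fails even when all proper subsets of $S$ are observed. For a Gaussian shift $\delta>0$, the choices $c=e^{-\delta^2/2}$ and $g=\mathrm{sign}$ show that the factor is $2\Phi(\delta)-1$, where $\Phi$ is the normal distribution function. Two unit shifts observed separately thus leave an ambiguity of about $0.47$.

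This example also shows that $\Delta_{m-1}(S)$ can be exponentially small in $m$. We next determine how far the order can be lowered before the ambiguity becomes large.

## 4 Identifiability Results

In this section the data of order $d$ are known exactly. Proofs are given in Appendices A and B.

### 4.1 Preliminaries

The law of $X$ depends linearly on the law of each exogenous variable. We may therefore substitute complex combinations of $P_k$ and $Q_k$ for these laws. Suppose that each substituted law moves along an analytic path, starting at a multiple of $P_k$ and ending at $Q_k$. The data of order $d$ then fix the Taylor coefficients of the response up to degree $d$. The remaining uncertainty depends on how large the paths become in the complex plane.

**Definition 3 (Cost).** Let $V$ be the complex span of $P$ and $Q$. For $\rho>1$, a *$\rho$-disc* is a bounded analytic map $\mu:\{w\in\mathbb C:|w|<\rho\}\to V$ with $\mu(0)\in\mathbb CP$ and $\mu(1)=Q$. Define

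$$
M(\rho)=\inf_{\rho\text{-discs }\mu}\ \sup_{|w|<\rho}\|\mu(w)\|,\qquad \kappa(P,Q)=\inf_{\rho>1}\frac{\log M(\rho)}{\log\rho}.
$$

The *cost* of $I_k$ is $\kappa_k=\kappa(P_k,Q_k)$. The *total cost* of $S$ is $\Lambda=\sum_{k\in S}\kappa_k$.

Each $M(\rho)$ is the value of a convex problem that involves one intervention only. Since $\|Q\|=1$ and $\mu(w)=wQ$ is a disc, we have $1\le M(\rho)\le\rho$. Hence $0\le\kappa\le1$.

**Lemma 2.** *For every $\rho>1$, we have $\Delta_d(S)\le\rho^{-(d+1)}\prod_{k\in S}M_k(\rho)$.*

### 4.2 Identifying general combinations

Lemma 2 suggests that order $\Lambda$ is sufficient. It might appear wasteful, since it uses only $d+1$ linear combinations of exponentially many experiments. Our main result is that nothing is lost to first order.

The reason is duality. The dual of the problem defining $\kappa$ yields a family of bounded functions of one exogenous variable, indexed by the unit circle. We multiply these families across interventions and average over the circle against a kernel whose frequencies all exceed $d$. Analyticity makes the result invisible to every experiment of order at most $d$. Under the full combination, the product oscillates at frequency at least $\Lambda$ near $w=1$. When $d<\Lambda$, the kernel can be tuned to this frequency.

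**Theorem 1.** *Fix $\varepsilon>0$ and a finite set of envelopes. Consider any sequence of combinations $S$ with $m\to\infty$ whose envelopes belong to this set.*

*(a) If $d\ge\Lambda+\varepsilon m$, then $\Delta_d(S)\le e^{-\Omega(m)}$.*

*(b) If $d\le\Lambda-\varepsilon m$, then $\Delta_d(S)\to1$.*

No regularity is required of the envelopes. The threshold is nontrivial in all but the following cases.

**Proposition 1.** *We have $\kappa(P,Q)=0$ if and only if $P=Q$. We have $\kappa(P,Q)=1$ if and only if some set $N$ satisfies $Q(N)=0$ and $P(N)\ge1/2$.*

In particular, an envelope with $P\ll Q$ has cost strictly below one, however strong the intervention is.

### 4.3 Computing the threshold

For the envelopes in Example 1(b) and (c), the cost has a closed form. The threshold is also sharp at finite sizes, within a window of order $\sqrt\Lambda$, and all the envelopes may differ.

**Theorem 2.** *For $0\le a<b\le1$,*

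$$
\kappa(\mathrm{Ber}(a),\mathrm{Ber}(b))=\begin{cases}\dfrac{b-2a}{1-2a}&\text{if }a<\frac12\text{ and }b>4a(1-a),\\[2mm] 2\Big(\sqrt{b(1-a)}-\sqrt{a(1-b)}\Big)^2&\text{otherwise.}\end{cases} \tag{2}
$$

*If all envelopes in a nonempty set $S$ are of this form, then*

$$
\Delta_d(S)\le e^{-\Lambda/2}\Big(\frac{e\Lambda}{d+1}\Big)^{(d+1)/2}\le\exp\Big(-\frac{(d+1-\Lambda)^2}{4(d+1)}\Big)\quad\text{for }d+1>\Lambda,
$$

$$
\Delta_d(S)\ge1-\frac{20\Lambda+5}{(\Lambda-d)^2}\quad\text{for }d<\Lambda.
$$

Setting $a=1-b=1/(\Gamma+1)$ gives the first two rows of the table in Section 1. Setting $a=0$ gives the third. For instance, if each intervention changes its conditional density at most twofold, then the threshold for an $m$-fold combination is $2m/9$.

For weak interventions, the shape of the envelope no longer matters.

**Theorem 3.** *Consider a sequence of combinations whose envelopes satisfy $Q_k\ll P_k$ and may change along the sequence. Let $D=\sum_{k\in S}\mathrm{KL}(Q_k\|P_k)$, measured in nats. Suppose that*

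$$
D\to\infty\qquad\text{and}\qquad\sum_{k\in S}\mathbb E_{P_k}\Big|\frac{dQ_k}{dP_k}-1\Big|^3=o(D).
$$

*Fix $\varepsilon>0$. If $d\ge(1+\varepsilon)D$, then $\Delta_d(S)\to0$. If $d\le(1-\varepsilon)D$, then $\Delta_d(S)\to1$.*

For Gaussian shifts, $D=\frac12\sum_k\delta_k^2$, and the third-moment condition holds whenever $\max_k|\delta_k|\to0$.

### 4.4 Further remarks

**One hidden confounder suffices.** The lower bound does not depend on a very lossy measurement. Let $H,Z_1,\dots,Z_m$ be independent standard Gaussians, let $U_k=H+Z_k$, and let $I_k$ shift $U_k$ by $\delta$. Let $Y$ be a binary variable with parents $H,U_1,\dots,U_m$. We observe $X=(U_1,\dots,U_m,Y)$.

**Theorem 4.** *Suppose that $\delta\to0$, that $D=m\delta^2/2\to\infty$, and that $d\le(1-\varepsilon)D$ for a fixed $\varepsilon>0$. There are two mechanisms for $Y$ whose models are $d$-equivalent, while the probability of $Y=1$ under the full combination tends to one in the first model and to zero in the second.*

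Here the graph and the targets are known, and the mixing is linear and noiseless. Dropping the single coordinate $H$ makes prediction asymptotically as hard as it is under arbitrary mixing.

**Visible interventions are free.** Suppose that each intervened mechanism has a density ratio $r_k$ with respect to the original one, so that $d\mathbb P_U^T=\prod_{k\in T}r_k\,d\mathbb P_U$. Call $I_k$ *visible* if $r_k(U)$ is almost surely a function of $X$. That function must be $\bar r_k=d\mathbb P_X^{\{k\}}/d\mathbb P_X$. If $S_0\subseteq S$ is a known set of visible interventions, then

$$
d\mathbb P_X^{S_0\cup T}=\prod_{k\in S_0}\bar r_k\;d\mathbb P_X^T\qquad\text{for all }T\subseteq S\setminus S_0.
$$

For $d\ge1$ we can therefore treat $S_0$ as the observational regime, and our upper bounds apply with $S\setminus S_0$ in place of $S$. Under injective mixing, every such intervention is visible. This recovers the known product formula for extrapolation [Zhang et al., 2023, Bravo-Hermsdorff et al., 2023, Varıcı et al., 2025].

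**Richer experiments do not help.** The pairs of models behind the lower bounds in Theorems 2 and 3 agree under *every* intervention on at most $d$ latent variables. This includes other doses and do-interventions. See Remark 1 in Appendix A.

## 5 Linear Predictor Formulation

The upper bounds are attained by an explicit formula. Choose $\rho$-discs $\mu_k=A_kP_k+B_kQ_k$ with $B_k(0)=0$. Writing $[w^j]$ for a Taylor coefficient, set

$$
\beta_T=\mathrm{Re}\sum_{j=0}^d\big(1-\rho^{-2(d+1-j)}\big)\,[w^j]\prod_{k\in T}B_k(w)\prod_{k\in S\setminus T}A_k(w). \tag{3}
$$

These weights vanish for $|T|>d$. In every model, the predictor $\sum_T\beta_T\mathbb P_X^T$ has error at most $\rho^{-(d+1)}\prod_k\sup_w\|\mu_k(w)\|$. For Bernoulli envelopes, we use the quadratic discs in Eq. (9).

To estimate $\mathbb E^S\varphi(X)$ for a function with $|\varphi|\le1$, put $C=\sum_T|\beta_T|$. Give each of $n$ units an independent combination $T$ with probability $|\beta_T|/C$, and average $C\,\mathrm{sign}(\beta_T)\varphi(X)$.

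**Proposition 2.** *Let $1\le d\le m$ and $u=\min_{k\in S}\mathrm{TV}(P_k,Q_k)>0$.*

*(a) Suppose that $\Pi=\sum_T\beta_TR^T\in\mathcal L_d$ satisfies $\|R^S-\Pi\|<1$. Then the root mean squared error of this estimator is at most*

$$
\|R^S-\Pi\|+\frac{2}{\sqrt n}\Big(\frac{2em}{ud}\Big)^d.
$$

*(b) Suppose that all envelopes equal a fixed pair and that $d\le\alpha m$ for a fixed $\alpha<1$. Then any procedure with worst-case root mean squared error at most $1/4$ needs $e^{\Omega(m)}$ samples.*

In the setting of Theorem 2, bounded total cost and fixed accuracy thus require only $\mathrm{poly}(m,1/u)$ samples. For one fixed envelope and $d=\lfloor\alpha m\rfloor$ with $\kappa<\alpha<1$, the sample complexity is $e^{\Theta(m)}$.

## 6 Conclusion

We determined the order of experiments needed to predict a combination of soft interventions when nothing is assumed about the latent graph, the mechanisms or the measurement. This order is the sum of the costs of the individual interventions. For weak interventions, it is their total KL divergence.

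### 6.1 Limitations and Future Work

Our thresholds describe the worst case over models, and a particular model may be easier. The envelopes must come from prior knowledge, because a lossy measurement can conceal the strength of an intervention. As Proposition 2 shows, combinations of large total cost can be identifiable and still expensive to estimate.

Theorem 1 is asymptotic and uses a fixed finite set of envelopes. We do not know whether the window of order $\sqrt\Lambda$ holds for all envelopes. Finally, a visible intervention costs nothing, while an arbitrary one costs $\kappa$. It would be useful to find the cost of a partly visible intervention.

## A Useful Lemmas

**Notation.** Let $\mathbb T$ be the unit circle, with uniform probability measure $\sigma$. Let $H^\infty$ be the space of bounded functions on $\mathbb T$ whose negative Fourier coefficients vanish. We identify them with bounded analytic functions on the open unit disc. For $0<\tau<1$, the Poisson measure $d\omega_\tau=(1-\tau^2)|1-\tau w|^{-2}d\sigma$ satisfies

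$$
\int w^n\,d\omega_\tau=\tau^{|n|}\quad(n\in\mathbb Z),\qquad\int s\,d\omega_\tau=s(\tau)\quad(s\in H^\infty).
$$

The measures $R^T$ are real. Taking real parts therefore shows that complex coefficients and complex witnesses do not change the optimal values in Eq. (1).

### A.1 Proof of Lemma 1

Fix a model and a vector $z=(z_k)_{k\in S}$. Generate the latent variables in topological order. Use the kernel $\nu_k(\cdot\mid u,z_k)$ at the target of $I_k$ for $k\in S$, and use the observational mechanism at every other node. Then draw $X$ from $f$. This defines a Markov kernel $\Psi$ from $z$ to $X$.

Under $R^T$, the $z_k$ are independent, and each enters exactly one mechanism. Integrating them out gives $\mathbb P_X^T=\Psi R^T$. Markov kernels do not increase $\|\cdot\|$, which proves the last claim of the lemma. Applying that claim to two $d$-equivalent models gives $\Delta_d(S)\le\min_\Pi\|R^S-\Pi\|$.

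The minimum equals the maximum in Eq. (1) by the Hahn–Banach theorem in $L^1(\bigotimes_k(P_k+Q_k))$.

Finally, let $g$ be a real witness. Take $K$ source nodes, where $U_k$ has law $P_k$ and $I_k$ changes this law to $Q_k$. Define two models by

$$
X\mid U\sim\mathrm{Ber}\Big(\frac{1\pm g(U_S)}2\Big).
$$

If $T\subseteq[K]$ and $|T|\le d$, then $U_S\sim R^{T\cap S}$, so $X\sim\mathrm{Ber}(1/2)$ in both models. Under $S$, the two laws of $X$ have TV distance $|\int g\,dR^S|$. ∎

### A.2 Proof of Lemma 2

Take $\rho$-discs $\mu_k=A_kP_k+B_kQ_k$ with $B_k(0)=0$, choosing $B_k\equiv0$ if $P_k=Q_k$. Expand

$$
G(w)=\bigotimes_{k\in S}\mu_k(w)=\sum_{T\subseteq S}\ \prod_{k\in T}B_k(w)\prod_{k\in S\setminus T}A_k(w)\;R^T=\sum_{j\ge0}G_jw^j.
$$

The coefficient of $R^T$ vanishes to order at least $|T|$ at zero, so $G_j\in\mathcal L_j$. Let

$$
\Pi=\sum_{j\le d}\big(1-\rho^{-2(d+1-j)}\big)G_j\in\mathcal L_d.
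$$

Since $G(1)=R^S$, we obtain

$$
R^S-\Pi=\rho^{-(d+1)}\sum_{j\ge0}G_j\,\rho^{\,j-|j-d-1|}=\rho^{-(d+1)}\int\bar w^{\,d+1}G(\rho w)\,d\omega_{1/\rho}(w),
$$

where the integral uses the boundary values of $G$. The norm of the right side is at most $\rho^{-(d+1)}\prod_k\sup_w\|\mu_k(w)\|$. Taking the infimum over discs proves the lemma. The real part of $\Pi$ has the weights in Eq. (3). ∎

### A.3 Certificates

We now introduce the objects from which we build witnesses.

**Definition 4.** For a measurable function $h:\mathbb T\times\Omega\to\mathbb C$, write

$$
h^P(w)=\int h(w,z)\,P(dz),\qquad h^Q(w)=\int h(w,z)\,Q(dz).
$$

We call $h$ a *certificate* for $(P,Q)$ if $|h|\le1$, $h^P\in H^\infty$ and $w\,h^Q\in H^\infty$.

For a certificate $h_k$ of $(P_k,Q_k)$, we write these two means as $h_k^P$ and $h_k^Q$.

**Lemma 3.** *Let $h_k$, $k\in S$, be certificates. Let $\psi$ be a polynomial divisible by $w^{d+1}$ with $\int|\psi|\,d\sigma\le1$. Then*

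$$
g(z)=\mathrm{Re}\int\psi(w)\prod_{k\in S}h_k(w,z_k)\,d\sigma(w) \tag{4}
$$

*is a witness, and $\int g\,dR^S=\mathrm{Re}\int\psi\prod_kh_k^Q\,d\sigma$.*

*Proof.* Clearly $|g|\le1$. By Fubini's theorem,

$$
\int g\,dR^T=\mathrm{Re}\int\psi\,w^{-|T|}\prod_{k\in T}\big(wh_k^Q\big)\prod_{k\in S\setminus T}h_k^P\,d\sigma.
$$

For $|T|\le d$, the integrand lies in $H^\infty$ and vanishes at the origin, so the integral is zero. The case $T=S$ gives the last claim. ∎

The next lemma gives a quantitative bound for certificates that are smooth at $w=1$.

**Lemma 4.** *Suppose that the certificates satisfy*

$$
\big|h_k^Q(w)-1+i\lambda_k\,\mathrm{Im}\,w\big|\le\tfrac12v_k|1-w|^2\quad\text{for a.e. }w\in\mathbb T, \tag{5}
$$

*with $\lambda_k\in[0,1]$. Put $\lambda=\sum_k\lambda_k$ and $v=\sum_kv_k$. If $d<\lambda$, then some witness of the form (4) satisfies*

$$
\int g\,dR^S\ge1-\frac{5(2\lambda+v+1)}{(\lambda-d)^2}.
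$$

*Proof.* On $\mathbb T$, let

$$
b_k(w)=1-\lambda_k+\lambda_k\bar w=1-i\lambda_k\,\mathrm{Im}\,w-\tfrac12\lambda_k|1-w|^2.
$$

Both $b_k$ and $h_k^Q$ have modulus at most one. Telescoping gives

$$
\Big|\prod_kh_k^Q-\prod_kb_k\Big|\le\tfrac12(v+\lambda)|1-w|^2.
$$

Let $n=\lceil\lambda\rceil$, and let $N$ be a sum of independent $\mathrm{Ber}(\lambda_k)$ variables. Then $w^n\prod_kb_k=\mathbb E\,w^{n-N}$ and $\mathbb E(n-N)^2\le\lambda+1$. For every integer $j$ we have $\mathrm{Re}\,w^j\ge1-\frac12j^2|1-w|^2$. Therefore

$$
\mathrm{Re}\Big(w^n\prod_kh_k^Q\Big)\ge1-\tfrac12(2\lambda+v+1)|1-w|^2. \tag{6}
$$

Let $L=n-d\ge1$, and take the Fejér–Korovkin kernel

$$
J(w)=\frac2{L+1}\Big|\sum_{j=1}^L\sin\Big(\frac{\pi j}{L+1}\Big)w^j\Big|^2.
$$

It is a nonnegative trigonometric polynomial of degree $L-1$. By Parseval's identity,

$$
\int J\,d\sigma=1,\qquad\int|1-w|^2J\,d\sigma=2-2\cos\frac\pi{L+1}\le\frac{\pi^2}{(\lambda-d)^2}.
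$$

The polynomial $\psi=w^nJ$ is divisible by $w^{d+1}$. Integrate Eq. (6) against $J$, use $\pi^2/2<5$, and apply Lemma 3. ∎

**Lemma 5.** *Let $c:\Omega\to[-1,1]$ satisfy $\mathbb E_Pc=0$ and $Q(c=-1)=0$. Put $\zeta=2c/(1+c)$. Then*

$$
h(w,z)=\frac{1+c(z)\bar w}{1+c(z)w}
$$

*is a certificate. It satisfies the inequality (5) with constants $\mathbb E_Q\zeta\le1$ and $\mathbb E_Q\zeta^2$ in place of $\lambda_k$ and $v_k$.*

*Proof.* We have $|h|=1$ for $w\ne\pm1$. For every $z$, the function $wh=(w+c)/(1+cw)$ lies in $H^\infty$ and equals $c(z)$ at the origin. Hence $wh^Q$ and $wh^P$ lie in $H^\infty$. The latter vanishes at the origin, so $h^P\in H^\infty$.

A direct computation gives

$$
h-1+i\zeta\,\mathrm{Im}\,w=\frac{2ic^2(w-1)\,\mathrm{Im}\,w}{(1+c)(1+cw)}.
$$

On $\mathbb T$, we have $|\mathrm{Im}\,w|=\frac12|1-w||1+w|$ and

$$
4|1+cw|^2=(1+c)^2|1+w|^2+(1-c)^2|1-w|^2\ge(1+c)^2|1+w|^2.
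$$

Thus $|h-1+i\zeta\,\mathrm{Im}\,w|\le\frac12\zeta^2|1-w|^2$. Integrate over $Q$ and note that $\zeta\le1$. ∎

**Remark 1.** In Lemma 5, $wh(\cdot,z)\in H^\infty$ for every $z$. For these certificates, the proof of Lemma 3 therefore also applies when at most $d$ coordinates are fixed at arbitrary values: the mean of $g$ over the remaining coordinates, drawn from the $P_k$, is zero. So the two models of Appendix A.1 agree under every change to the laws of at most $d$ latent variables.

## B Proofs of the Threshold Theorems

### B.1 Certificates that attain the cost

We use the Julia–Wolff–Carathéodory theorem in the following form [Ahlfors, 1973, Chapter 1]. Let $s$ be an analytic self-map of the open unit disc, and suppose that

$$
\gamma=\sup_{|w|<1}\frac{|1-s(w)|^2}{1-|s(w)|^2}\cdot\frac{1-|w|^2}{|1-w|^2}<\infty.
$$

Then $(1-s(w))/(1-w)\to\gamma$ as $w\to1$ nontangentially.

**Lemma 6.** *Every pair $(P,Q)$ has a certificate $h$ for which $s=wh^Q$ satisfies*

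$$
\frac{1-s(w)}{1-w}\to\gamma\quad\text{as }w\to1\text{ nontangentially},
$$

*for some $\gamma\in[0,1-\kappa(P,Q)]$.*

*Proof.* Fix $\tau\in(0,1)$. Let $\mathcal E$ be the space of polynomials $\mu$ with coefficients in $V$ such that $\mu(0)\in\mathbb CP$ and $\mu(\tau)\in\mathbb CQ$. Define the linear functional $t$ on $\mathcal E$ by $\mu(\tau)=t(\mu)Q$.

*Step 1: an integral bound.* We claim that

$$
|t(\mu)|\,M(1/\tau)\le\int\|\mu(w)\|\,d\omega_\tau(w)\qquad\text{for all }\mu\in\mathcal E. \tag{7}
$$

Assume that $t(\mu)\ne0$. For $\epsilon>0$, let $O$ be the outer function with $|O|=\|\mu\|+\epsilon$ on $\mathbb T$. The function $\mu/O$ is bounded and analytic, and its boundary values have norm at most one. So it has norm at most one throughout the unit disc. It follows that

$$
w\mapsto\frac{O(\tau)}{t(\mu)}\cdot\frac{\mu(\tau w)}{O(\tau w)}
$$

is a $(1/\tau)$-disc with norm at most $|O(\tau)|/|t(\mu)|$. By Jensen's inequality,

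$$
|O(\tau)|=\exp\int\log(\|\mu\|+\epsilon)\,d\omega_\tau\le\int\|\mu\|\,d\omega_\tau+\epsilon.
$$

Letting $\epsilon\to0$ proves Eq. (7).

*Step 2: duality.* Identify measures in $V$ with their densities with respect to $P+Q$. Then $\mathcal E$ is a subspace of $L^1(\omega_\tau\otimes(P+Q))$, and the right side of Eq. (7) is the norm of $\mu$ in this space. By the Hahn–Banach theorem, there is a function $h_\tau$ with $|h_\tau|\le1$ and

$$
\iint h_\tau(w,z)\,\mu(w)(dz)\,d\omega_\tau(w)=t(\mu)M(1/\tau)\qquad\text{for all }\mu\in\mathcal E.
$$

Put $s_\tau=wh_\tau^Q$. On $\mathbb T$, we have $(w-\tau)(1-\tau w)\,d\omega_\tau=(1-\tau^2)\,w\,d\sigma$. For $n\ge0$, the polynomials

$$
(w-\tau)(1-\tau w)w^nP\qquad\text{and}\qquad(w-\tau)(1-\tau w)w^{n+1}Q
$$

lie in $\mathcal E$ and have $t=0$. Substituting them gives

$$
\int w^{n+1}h_\tau^P\,d\sigma=\int w^{n+1}s_\tau\,d\sigma=0\qquad(n\ge0).
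$$

Hence $h_\tau$ is a certificate. Substituting $\mu=wQ$ and using the definition of $\kappa$ gives

$$
s_\tau(\tau)=\tau M(1/\tau)\in[\tau^{1-\kappa},1].
$$

*Step 3: passing to the boundary.* Choose a sequence $\tau\to1$ along which $h_\tau$ converges weak-* in $L^\infty(\sigma\otimes(P+Q))$ to a function $h$. The bound $|h|\le1$ and the vanishing of Fourier coefficients pass to the limit. So $h$ is a certificate, and $s_\tau\to s=wh^Q$ pointwise in the open disc.

The Schwarz–Pick inequality at the points $\tau$ and $w$ reads

$$
|1-s_\tau(\tau)s_\tau(w)|^2\,(1-|w|^2)\le\frac{1-s_\tau(\tau)^2}{1-\tau^2}\,|1-\tau w|^2\,(1-|s_\tau(w)|^2).
$$

We have $s_\tau(\tau)\to1$. The fraction is at most $(1-\tau^{2(1-\kappa)})/(1-\tau^2)$, which tends to $1-\kappa$. Therefore

$$
|1-s(w)|^2(1-|w|^2)\le(1-\kappa)\,|1-w|^2(1-|s(w)|^2).
$$

If $s\equiv1$, take $\gamma=0$. Otherwise, this inequality and the maximum principle give $|s|<1$ in the open disc. The Julia–Wolff–Carathéodory theorem then applies with $\gamma\le1-\kappa$. ∎

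### B.2 Proof of Theorem 1

*Part (a).* Suppose that there are $r$ envelopes, and that envelope $j$ has cost $\kappa^{(j)}$ and occurs $m_j$ times in $S$. Choose $\rho_j>1$, independently of $S$, such that

$$
M^{(j)}(\rho_j)\le\rho_j^{\kappa^{(j)}+\varepsilon/(2r)}.
$$

Put $d_j=\lfloor\kappa^{(j)}m_j+\varepsilon m/r\rfloor$. By Lemmas 1 and 2, the interventions with envelope $j$ have an approximant $\Pi_j$ of order $d_j$ with error $e_j\le\rho_j^{-\varepsilon m/(2r)}$.

Since $\sum_jd_j\le d$, the product $\bigotimes_j\Pi_j$ lies in $\mathcal L_d$. Its distance from $R^S$ is at most $\prod_j(1+e_j)-1$, which is $e^{-\Omega(m)}$.

*Part (b).* Fix one certificate from Lemma 6 for each envelope. This gives functions $s_k$ and numbers $\gamma_k$ for $k\in S$, with

$$
\gamma_S:=\sum_{k\in S}\gamma_k\le m-\Lambda.
$$

It suffices to prove the claim along subsequences on which $\gamma_S/m$ converges. Call the limit $\bar\gamma$.

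For $\mathrm{Im}\,x>0$, define $F_m(x)=\prod_{k\in S}s_k(e^{ix/m})$. For fixed $x$, the point $e^{ix/m}$ tends to $1$ nontangentially. Hence

$$
s_k(e^{ix/m})=1+i\gamma_kx/m+o(1/m).
$$

The error is uniform in $k$, because there are finitely many envelopes. Thus $F_m(x)\to e^{i\bar\gamma x}$ in the upper half-plane.

Each $F_m$ is bounded by one and is the Poisson integral of its boundary values. Every weak-* limit point of these boundary values therefore has Poisson integral $e^{i\bar\gamma x}$. It follows that $F_m\to e^{i\bar\gamma x}$ weak-* in $L^\infty(\mathbb R)$.

Let $L=\lfloor\varepsilon m\rfloor$, and let

$$
J_L(e^{i\theta})=\frac{\sin^2(L\theta/2)}{L\sin^2(\theta/2)}
$$

be the Fejér kernel, which has degree $L-1$ and mean one. Put $\psi=w^{m-\lfloor\gamma_S\rfloor}J_L$. Its lowest frequency is at least $\Lambda-\varepsilon m+1\ge d+1$. Apply Lemma 3, use $\prod_kh_k^Q=w^{-m}\prod_ks_k$, and substitute $w=e^{ix/m}$. This gives

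$$
\Delta_d(S)\ge\mathrm{Re}\int_{\mathbb R}j_m(x)\,e^{-i\lfloor\gamma_S\rfloor x/m}F_m(x)\,dx,\qquad j_m(x)=\frac{J_L(e^{ix/m})}{2\pi m}\mathbf 1_{\{|x|\le\pi m\}}.
$$

The probability densities $j_m$ converge pointwise to the probability density $j(x)=2\sin^2(\varepsilon x/2)/(\pi\varepsilon x^2)$. By Scheffé's lemma and dominated convergence,

$$
j_m(x)\,e^{-i\lfloor\gamma_S\rfloor x/m}\to j(x)\,e^{-i\bar\gamma x}\quad\text{in }L^1(\mathbb R).
$$

Together with the weak-* convergence of $F_m$, this shows that the lower bound tends to $\int j=1$. ∎

### B.3 Proof of Proposition 1

Throughout, consider $m$ copies of the envelope $(P,Q)$.

If $P=Q$, the constant disc gives $\kappa=0$. Otherwise, choose $A$ with $Q(A)>P(A)$ and apply Lemma 5 with $c=t(\mathbf 1_A-P(A))$. For small $t>0$, the number $\lambda_0=\mathbb E_Q\zeta$ is positive. Lemma 4 gives $\Delta_d(S)\to1$ for $d=\lfloor\lambda_0m/2\rfloor$. By Theorem 1(a), $\kappa>0$.

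Next, let $N$ be a $Q$-null set that carries the part of $P$ singular to $Q$. Among $Q$-null sets, it has the largest $P$-mass.

Suppose that $\kappa=1$. The last inequality in the proof of Lemma 6 gives $s\equiv1$. Since $|h|\le1$, this forces $wh=1$ almost everywhere for $\sigma\otimes Q$, and hence almost everywhere for $\sigma\otimes P$ outside $N$. Therefore

$$
0=\mathrm{Re}\int wh^P\,d\sigma\ge(1-P(N))-P(N),
$$

so $P(N)\ge1/2$.

Conversely, suppose that $P(N)\ge1/2$. Let $g_0$ equal $1$ outside $N$ and $1-1/P(N)$ on $N$. Then $|g_0|\le1$, $\mathbb E_Pg_0=0$ and $\mathbb E_Qg_0=1$. The witness $\prod_kg_0(z_k)$ gives $\Delta_{m-1}(S)=1$ for every $m$. By Theorem 1(a), $\kappa=1$. ∎

### B.4 Proof of Theorem 2

Let $P=\mathrm{Ber}(a)$ and $Q=\mathrm{Ber}(b)$. We first find a function $c:\{0,1\}\to[-1,1]$ with $\mathbb E_Pc=0$, and numbers $x,y\ge0$, such that

$$
Q=x(1+c)^2P+y\,\mathrm{Ber}(1),\qquad\text{with }c(1)=1\text{ if }y>0. \tag{8}
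$$

We then define $\kappa'=2x\,\mathbb E_Pc^2+y$.

*Case 1: $a<1/2$ and $b>4a(1-a)$.* Take

$$
c(1)=1,\quad c(0)=-\frac a{1-a},\quad x=\frac{(1-a)(1-b)}{(1-2a)^2},\quad y=\frac{b-4a(1-a)}{(1-2a)^2}.
$$

Then Eq. (8) holds, $\mathbb E_Pc^2=a/(1-a)$, and $\kappa'=(b-2a)/(1-2a)$.

*Case 2: otherwise.* Here $0<a<1$. Put $F=\sqrt{ab}+\sqrt{(1-a)(1-b)}$, and take

$$
c=F^{-1}\sqrt{dQ/dP}-1,\qquad x=F^2,\qquad y=0.
$$

Then Eq. (8) holds, $\mathbb E_Pc=0$, and $-1\le c(0)\le0\le c(1)$. The inequality $c(1)\le1$ is equivalent to

$$
(1-2a)\sqrt b\le2\sqrt{a(1-a)(1-b)},
$$

which holds when $a\ge1/2$ or $b\le4a(1-a)$. Finally, $\mathbb E_Pc^2=F^{-2}-1$, so $\kappa'=2(1-F^2)$.

In both cases, $\kappa'$ equals the right side of Eq. (2). We now prove both bounds with $\Lambda'=\sum_k\kappa_k'$ in place of $\Lambda$.

*Upper bound.* Since $P\ne Q$, the space $V$ contains all complex measures on $\{0,1\}$. Hence

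$$
\mu(w)=x(1+cw)^2P+yw\,\mathrm{Ber}(1) \tag{9}
$$

is a $\rho$-disc for every $\rho$. Taking total masses in Eq. (8) gives $x(1+\mathbb E_Pc^2)+y=1$. Using $|w|\le(1+|w|^2)/2$, we get

$$
\|\mu(w)\|\le x\big(1+|w|^2\,\mathbb E_Pc^2\big)+y|w|\le1+\tfrac12\kappa'(|w|^2-1).
$$

Lemma 2 now gives

$$
\Delta_d(S)\le\rho^{-(d+1)}e^{\Lambda'(\rho^2-1)/2}.
$$

The choice $\rho^2=(d+1)/\Lambda'$ yields the first inequality. The second follows from $n\log(n/\Lambda')-n+\Lambda'\ge(n-\Lambda')^2/(2n)$, which holds for $n\ge\Lambda'$.

*Lower bound.* By Eq. (8), $Q(c=-1)=0$. The function $\zeta=2c/(1+c)$ satisfies

$$
\mathbb E_Q\zeta=2x\,\mathbb E_P[c(1+c)]+y=\kappa',\qquad\mathbb E_Q\zeta^2\le4x\,\mathbb E_Pc^2+y\le2\kappa'.
$$

Lemmas 4 and 5 apply with $\lambda=\Lambda'$ and $v\le2\Lambda'$, and they give the stated bound.

Finally, apply these two bounds to $m$ copies of one envelope. They place the threshold for $d/m$ at $\kappa'$, while Theorem 1 places it at $\kappa$. Hence $\kappa'=\kappa$. ∎

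### B.5 Proof of Theorem 3

For one envelope, put $\xi=dQ/dP-1$, $\chi^2=\mathbb E_P\xi^2$ and $t=\mathbb E_P|\xi|^3$. All implied constants in this proof are absolute.

For $\xi\ge-1$, we have $(1+\xi)\log(1+\xi)=\xi+\xi^2/2+O(|\xi|^3)$. Hence $\mathrm{KL}(Q\|P)=\chi^2/2+O(t)$, and so $\sum_k\chi_k^2=2D+o(D)$.

*Upper bound.* For every complex number $z$,

$$
|1+z|\le1+\mathrm{Re}\,z+\tfrac12(\mathrm{Im}\,z)^2+O(|z|^3).
$$

This is Taylor's theorem for $|z|\le1/2$ and the triangle inequality otherwise. Apply it with $z=w\xi$ to the disc

$$
\mu(w)=e^{\chi^2(w^2-1)/4}\,(1+w\xi)P.
$$

Since $\mathbb E_P\xi=0$ and $\mathrm{Re}(w^2)+2(\mathrm{Im}\,w)^2=|w|^2$, we obtain

$$
\log\|\mu(w)\|\le\tfrac14\chi^2(|w|^2-1)+O(|w|^3t).
$$

For $d\ge(1+\varepsilon)D$, Lemma 2 with $\rho^2=1+\varepsilon$ gives

$$
\log\Delta_d(S)\le-\tfrac12\big[(1+\varepsilon)\log(1+\varepsilon)-\varepsilon\big]D+o(D)\to-\infty.
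$$

*Lower bound.* Let $\xi'=\xi\,\mathbf 1_{\{|\xi|\le1/2\}}$ and $c=(\xi'-\mathbb E_P\xi')/2$. Then $\mathbb E_Pc=0$, and

$$
|c|\le\tfrac12,\qquad\mathbb E_Pc^2\le\tfrac14\chi^2,\qquad\mathbb E_P|c|^3\le t,\qquad\mathbb E_P(\xi-2c)^2=\mathrm{Var}_P(\xi-\xi')\le2t.
$$

Hölder's inequality gives $\mathbb E_P[c^2|\xi-c|]\le2t$. We also have $2c(\xi-c)=\frac12\xi^2-\frac12(\xi-2c)^2$. For $\zeta=2c/(1+c)$, it follows that

$$
\mathbb E_Q\zeta=\mathbb E_P\Big[2c+\frac{2c(\xi-c)}{1+c}\Big]=\tfrac12\chi^2+O(t),
$$

$$
\mathbb E_Q\zeta^2\le16\,\mathbb E_P[(1+\xi)c^2]\le4\chi^2+16t.
$$

If $\mathbb E_Q\zeta<0$, then $\chi^2=O(t)$. In that case we replace $c$ by zero, which preserves both estimates.

Lemmas 4 and 5 now apply with $\lambda=D+o(D)$ and $v=O(D)$. For $d\le(1-\varepsilon)D$, they eventually give $\Delta_d(S)\ge1-O(1/(\varepsilon^2D))$, which tends to one. ∎

### B.6 Proof of Theorem 4

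We construct a certificate for $(\mathcal N(0,1),\mathcal N(\delta,1))$ that is exponential in $z$. The resulting witness depends only on the sum of its arguments, and this sum can be hidden by one confounder.

*The certificate.* Let $c=\delta^2/2$, which we may assume is small. On the annulus $1/2\le|w|\le2$, define

$$
\phi(w)=\frac{\log(1+cw)-\log(1+c/w)}{i\delta}.
$$

This function is real on $\mathbb T$ and vanishes at $1$. The function $\phi^2/2$ has real Laurent coefficients $a_n=a_{-n}$. Uniformly on the annulus,

$$
\tfrac12\phi(w)^2=\tfrac c4\big(2-w^2-w^{-2}\big)+O(c^2).
$$

Put $\Theta(w)=a_0+2\sum_{n\ge1}a_nw^n$. Then $\mathrm{Re}\,\Theta=\phi^2/2$ on $\mathbb T$, and $\Theta(1)=0$. By Cauchy's estimates, $\Theta(w)=\frac c2(1-w^2)+O(c^2)$ for $|w|\le3/2$.

For $w\in\mathbb T$, define

$$
h(w,z)=\exp\big(-i\phi(w)z-i\,\mathrm{Im}\,\Theta(w)\big).
$$

The Gaussian characteristic function gives

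$$
h^P=e^{-\Theta},\qquad h^Q=e^{-\Theta}\,\frac{1+c/w}{1+cw}.
$$

So $h$ is a certificate. The formula for $h^Q$ is analytic on $2/3\le|w|\le3/2$, is real for real $w$, and equals one at $w=1$. On this annulus,

$$
h^Q(w)=1+c\Big(\frac{w^2-1}2+\frac1w-w\Big)+O(c^2).
$$

By Cauchy's estimates, $-(h^Q)'(1)=c+O(c^2)$, and the first two derivatives of $h^Q$ are $O(c)$ on $\mathbb T$. Taylor's theorem along $\mathbb T$ now gives Eq. (5), with $\lambda_k=c+O(c^2)$ and $v_k=O(c)$.

*The witness.* Apply Lemma 4 to $m+1$ copies of this certificate. Here $\lambda=(1+o(1))D$ and $v=O(D)$. By Eq. (4), the witness has the form $\bar g(z_1+\dots+z_{m+1})$ with $|\bar g|\le1$.

Write $W_j\sim\mathcal N(j\delta,m+1)$. Then $\mathbb E\bar g(W_j)=0$ for $0\le j\le d$, and $\mathbb E\bar g(W_{m+1})\to1$. The laws of $W_m$ and $W_{m+1}$ have TV distance at most $|\delta|/\sqrt{m+1}$. Hence $\mathbb E\bar g(W_m)\to1$ as well.

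*The two models.* Put

$$
W=\sum_{k=1}^mU_k-(m+1)H,\qquad Y\mid H,U_1,\dots,U_m\sim\mathrm{Ber}\Big(\frac{1\pm\bar g(W)}2\Big).
$$

Under a combination $T$, we have $W=\sum_kZ_k-H+|T|\delta$, which has the law of $W_{|T|}$. Also $\mathrm{Cov}(W,U_k)=1-1=0$. These variables are jointly Gaussian, so $W$ is independent of $(U_1,\dots,U_m)$.

For $|T|\le d$, the variable $Y$ is therefore a fair coin independent of $(U_1,\dots,U_m)$ in both models. So the models are $d$-equivalent. Under the full combination, the probability of $Y=1$ is $(1\pm\mathbb E\bar g(W_m))/2$, which tends to one and to zero respectively. ∎

## C Details on the Linear Predictor

We prove Proposition 2. Choose sets $E_k$ with $Q_k(E_k)-P_k(E_k)=u_k:=\mathrm{TV}(P_k,Q_k)$.

*Part (a).* By Lemma 1, the bias of the estimator is at most $\|R^S-\Pi\|$. Its variance is at most $C^2/n$. It remains to bound $C$. Expand

$$
\Pi=\sum_{|T|\le d}\beta_T'\bigotimes_{k\in T}(Q_k-P_k)\otimes\bigotimes_{k\in S\setminus T}P_k.
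$$

Integrating $\prod_{k\in T}(\mathbf 1_{E_k}-P_k(E_k))/u_k$ against $\Pi$ returns $\beta_T'$. Since $\|\Pi\|\le2$, we get $|\beta_T'|\le2u^{-|T|}$. Each product measure in the expansion is a signed sum of $2^{|T|}$ of the linearly independent measures $R^{T'}$. Therefore

$$
C\le2\Big(\frac2u\Big)^d\sum_{j\le d}\binom mj\le2\Big(\frac{2em}{ud}\Big)^d.
$$

*Part (b).* Let the common envelope be $(P,Q)$, and take all $E_k$ equal to one set $E$. Use the source nodes of Appendix A.1. Let $\mathcal A$ be the event that at least $m\big(Q(E)-(1-\alpha)u/2\big)$ of the variables $U_k$, $k\in S$, lie in $E$. Put

$$
\epsilon_m=e^{-(1-\alpha)^2u^2m/2}.
$$

By Hoeffding's inequality, $\mathcal A$ has probability at most $\epsilon_m$ in every experiment of order at most $d$. Under $S$, it has probability at least $1-\epsilon_m$.

Compare the model $X=\mathbf 1_{\mathcal A}$ with the model $X\equiv0$. Their values of $\mathbb E^SX$ differ by at least $1-\epsilon_m$. However, $n$ samples from the two models can be coupled to coincide with probability at least $1-n\epsilon_m$, even if the experiments are chosen adaptively. So in one of the models the mean absolute error is at least $(1-\epsilon_m)(1-n\epsilon_m)/2$. An error of at most $1/4$ therefore requires $n=\Omega(1/\epsilon_m)$. ∎
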